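# Quadratic Convergence of Deflated Differential Dynamic Programming for Piecewise Smooth Problems with Growth of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical quadratic convergence theorem for Differential Dynamic Programming (DDP) needs smooth data and positive definite stage Hessians. We weaken both requirements by deflating inside the backward sweep. Suppose that the data are continuous selections of finitely many known, sufficiently smooth pieces, and that the cost grows at least like the $\kappa$th power of the distance from a local minimizer. With a small enough pivot tolerance and a close enough start, deflated DDP then converges Q-quadratically. It coincides with Mayne's algorithm in the classical case, and it uses only second derivatives when $\kappa=2$. For fixed stage size, its work per iteration is polynomial in $\kappa$ and the horizon $N$. A companion algorithm with $\kappa$ backward sweeps takes $O(N)$ operations per iteration for each fixed $\kappa$. For analytic pieces and sufficiently many sweeps, it converges quadratically near every local minimizer, isolated or not.

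## Introduction

We consider the discrete-time optimal control problem

$$\min_{U=(u_1,\dots,u_N)} J(U)=\sum_{t=1}^N g_t(x_t,u_t),\qquad x_{t+1}=f_t(x_t,u_t),\qquad x_1=\bar x_1, \tag{$P_0$}$$

with states $x_t\in R^n$ and controls $u_t\in R^m$. Since $x_{N+1}$ plays no role, we set $f_N=0$.

The DDP algorithm of Mayne [17], developed in [11], improves a policy by one backward and one forward sweep. Liao and Shoemaker [16] state its quadratic convergence for three times continuously differentiable data and positive definite stage matrices $C_t$. We read their hypothesis as including the limit policy, and we take full steps, as their proof does.

Both hypotheses matter even for $N=1$. For $g=u^4$, DDP multiplies the error by $2/3$ in each iteration. For $g=|u|+u^2/2$, it ends up alternating between $1$ and $-1$ from every nonzero start.

This report shows that the quadratic rate can be restored at such minimizers while keeping the stagewise organization of the work. We assume no nonsingular Hessian, Lipschitz error bound, strict complementarity, or independence of the surfaces on which the data have kinks.

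The results are local and assume exact arithmetic. The radius and the rate constant may depend on $N$, as in [16].

## Quadratic Convergence Proof of the Deflated DDP Algorithms

Quadratic convergence of DDP was first proved by Pantoja [19] and by Murray and Yakowitz [18]. Later work treats dynamic games [4], interior point variants [20], regularized Gauss–Newton variants [21] and equality constraints [22]. All these results assume smooth data and a nonsingularity or full-rank condition.

For problems without stages, fast local convergence is known in several degenerate situations. These include convex problems with a local error bound [15], and nonlinear programs with quadratic growth and a constraint qualification [1]. They also include uniformly convex functions treated by tensor methods [5], and regular maxima of smooth functions [13].

The closest work is on deflation for singular systems of equations [9, 10, 12, 14], and we borrow its devices.

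- Algorithm A differentiates an equation until it is regular and then eliminates a variable by a power series. This follows Lecerf [12].
- Algorithm B adjoins the vanishing entries of a Schur complement as new equations. This follows Giusti and Yakoubsohn [9] and is a form of Boardman's Jacobian extension [3].
- Stabilization of repeated deflation on a manifold is the idea behind the isosingular sets of Hauenstein and Wampler [10].
- Identifying active functions by a tolerance, with a logarithmic choice for analytic data, follows [8].

Those deflation methods treat smooth systems without stage structure. Their bounds are usually expressed through the multiplicity, which for $\nabla J=0$ can be exponential in $N$ or infinite. Our contribution is to carry out deflation one stage at a time, to include kinks, and to bound the work through the real order of growth of the cost.

The idea behind Algorithm A is a weak form of Bellman's principle. A minimizer remains a minimizer, with the same order of growth, when the later controls follow *any* feedback law through it. We may therefore replace the optimal feedback, which need not be smooth, by a smooth law defined by a regular equation.

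Both algorithms are stated in the Appendix. Algorithm A propagates polynomial cost-to-go functions, as DDP does. Algorithm B is closer to the stagewise Newton method [6].

We use the following notation. Put $z_t=(x_t,u_t)$ and $\varphi_t=(g_t,f_t)$. Bars mark the current policy $\bar U$ and its trajectory. Stars mark the minimizer, and $J^*=J(U^*)$. Norms are Euclidean. A function is $C^{p,1}$ if its $p$th derivative is Lipschitz. For an integer $\kappa\ge2$, we say that $J$ has *growth of order $\kappa$* if, for some $\mu>0$,

$$J(U)-J^*\ge\mu\|U-U^*\|^\kappa\quad\text{for all }U\text{ near }U^*. \tag{1}$$

A piece $\varphi_t^i$ in assumption 2) below is *active* if $\varphi_t^i(z_t^*)=\varphi_t(z_t^*)$. If each stage has only one active piece, let $\nu$ be the nullity of $\nabla^2J(U^*)$. Otherwise let $\nu=Nm$.

**Theorem:** Assumptions:

1) $U^*$ is a local minimizer of $(P_0)$.

2) Near $z_t^*$, the function $\varphi_t$ is continuous and at each point equals one of $S$ given pieces $\varphi_t^1,\dots,\varphi_t^S$. Each piece is defined on a neighborhood of $z_t^*$ and can be evaluated with its derivatives.

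3) The policies $U^{(l)}$ are generated with tolerance $\tau>0$ in one of the following cases.

- **(A)** Condition (1) holds and the pieces are $C^{p,1}$, where $p\ge\max\{\kappa,\,2+(\kappa-2)\nu\}$. Algorithm A is used with degree $p$.
- **(B)** Condition (1) holds and the pieces are $C^{\kappa,1}$. Algorithm B is used with $\kappa$ sweeps.
- **(C)** The pieces are real analytic, and no growth is assumed. Algorithm B is used with $\kappa\ge\kappa_0$ sweeps, where $\kappa_0$ is a finite number depending on the problem and on $U^*$.

Conclusion: There are constants $c,\tau_0>0$ with the following property. If $c\|U^{(0)}-U^*\|\le\tau\le\tau_0$, the iterates are well defined and converge to a local minimizer $U^\infty$ of cost $J^*$, and

$$\|U^{(l+1)}-U^\infty\|\le c\,\|U^{(l)}-U^\infty\|^2\qquad\text{for all }l\ge0. \tag{2}$$

In cases (A) and (B), $U^\infty=U^*$. In these two cases the tolerance may also vary, subject to $c\|U^{(l)}-U^*\|\le\tau_l\le\tau_0$.

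Apart from evaluating the pieces and their derivatives at one point per stage, an iteration takes

$$N\cdot\mathrm{poly}\Big(S,\tbinom{p+n+m}{p}\Big)\ \text{ operations for A},\qquad N\cdot\Lambda(n,m,S,\kappa)\ \text{ operations for B},$$

where $\Lambda$ depends only on the arguments shown. If $S=1$ and all $C_t$ are positive definite at $U^*$, then case (A) holds with $\kappa=p=2$ for $C^{2,1}$ data, and Algorithm A produces exactly the full-step DDP iterates.

The last statement recovers the theorem of [16]. When $\kappa=2$, the degree $p=2$ suffices whatever the kinks. In general the least admissible $p$ is at most $\kappa Nm$, so for fixed $n,m,S$ the work of A is polynomial in $N$ and $\kappa$.

Algorithm B is linear in $N$ even if the whole Hessian vanishes. For example, take $g_t=|x|^4+|u|^4$, $\bar x_1=0$, and any smooth $f_t$ with $f_t(0,0)=0$. Four sweeps then suffice for every $N$. However, our bound on $\Lambda$ is doubly exponential in $\kappa$, and in other problems $\kappa$ may grow with $N$. We give no estimate of $\kappa_0$ at nonisolated minimizers.

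**Proof:** Constants in $O(\cdot)$ may depend on the problem and on $p,\kappa$, but not on $\bar U$ or $\tau$.

An iteration makes finitely many comparisons with $\tau$. We show below that each compared quantity is within $O(\|\bar U-U^*\|)$ of a reference value, provided the earlier decisions were correct. Take $2\tau_0$ below all nonzero reference magnitudes, and take $c$ above all the constants in these estimates. By induction, a quantity then exceeds $\tau$ exactly when its reference value is nonzero. This is what we mean by a *correct* decision. Decreasing $\tau_0$ also makes $\|\bar U-U^*\|$ as small as needed.

**a) Reduction to smooth pieces.** By continuity, $\varphi_t$ takes the value of an active piece at every point near $z_t^*$. Let $\tilde\varphi_t=(\tilde g_t,\tilde f_t)$ be any active piece. Let $\psi_t$ list its differences from the other active pieces. Then

$$\psi_t(z_t^*)=0,\qquad|\varphi_t(z)-\tilde\varphi_t(z)|\le|\psi_t(z)|. \tag{3}$$

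Let $\tilde z_t$ and $\tilde J$ be the trajectory and cost of $U$ for the data $\tilde\varphi_t$, and put $\Psi(U)=(\psi_t(\tilde z_t))_{t=1}^N$. By (3),

$$|\varphi_t(z_t)-\tilde\varphi_t(\tilde z_t)|\le|\psi_t(\tilde z_t)|+O(|x_t-\tilde x_t|).$$

Induction on $t$ shows that the states and stage costs of the two problems differ by $O(|\Psi(U)|)$. Hence, for some constant $M$,

$$\tilde J(U)-J^*+M|\Psi(U)|\ge J(U)-J^*\ge0. \tag{4}$$

Applying (4) along $U^*\pm sd$ gives

$$D\Psi(U^*)d=0\quad\Longrightarrow\quad D\tilde J(U^*)d=0. \tag{5}$$

Now let $U^\circ$ be near $U^*$ with $\Psi(U^\circ)=0$. The two problems agree at $U^\circ$, and the true states and stage costs of $\bar U$ are within $O(\|\bar U-U^\circ\|)$ of those of $U^\circ$. Taking $U^\circ=U^*$ shows that Step 1 identifies the active pieces correctly.

**b) An exact version of the sweep in Algorithm A.** The orthogonal transformation in Step 2 iii) preserves every norm and inner product used later, and it commutes with substitution. We may therefore omit it from the analysis.

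Replace $\tilde\varphi_t$ and $\psi_t$ by their Taylor polynomials of degree $p$ at $z_t^*$. This changes $\tilde J$ and $\Psi$ by $O(\|U-U^*\|^{p+1})$. Since $p\ge\kappa$, the polynomial data satisfy

$$\tilde J(U)-J^*+M|\Psi(U)|\ge\tfrac\mu2\|U-U^*\|^\kappa. \tag{6}$$

Call the values of the variables at $U^*$ the *base point*. Run Step 2 on the polynomial data with three changes: make no truncations, make the tests at the base point with $\tau=0$, and let $\pi$ solve $h(\xi,\pi(\xi))=0$ exactly. We write the resulting objects without hats.

We claim that each elimination is well defined, has $k\le\kappa$, and yields an analytic $\pi$ with $\pi(\xi^*)=v^*$. Assume this for the preceding eliminations. Hold all controls before $v$ at their optimal values, vary $v$, and let all later controls follow the laws already constructed. This gives a curve $U(v)$ through $U^*$ with $\|U(v)-U^*\|\ge|v-v^*|$. The costs of the earlier stages are unchanged, and their functions $\psi$ remain zero. Thus (6) becomes

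$$Q(\xi^*,v)-Q(\xi^*,v^*)+M|\Gamma(\xi^*,v)|\ge\tfrac\mu2|v-v^*|^\kappa,\qquad\Gamma(\xi^*,v^*)=0. \tag{7}$$

If $\Gamma_v\ne0$ at the base point, then $k=1$. Otherwise (7) forces $Q_v=0$ there. It also forces $\partial_v^k\Phi\ne0$ for a least $k$ with $2\le k\le\kappa$. In either case, at the base point,

$$G=0,\qquad h=0,\qquad h_v=|G_v|^2>0,\qquad\text{and}\quad\Phi_v=0\ \text{ if }k\ge2. \tag{8}$$

The implicit function theorem completes the induction.

At most $\nu$ eliminations have $k\ge3$. This needs proof only when each stage has one active piece. The policies obeying the laws constructed so far form a manifold through $U^*$, with tangent space $\mathcal T$ there. The next elimination replaces $\mathcal T$ by a hyperplane of $\mathcal T$ that does not contain $d=U'(v^*)$. If $k\ge3$, then $d^T\nabla^2J(U^*)d=0$, because $\nabla J(U^*)=0$. The Hessian is positive semidefinite, so $d$ lies in its kernel. Hence $\dim(\mathcal T\cap\ker\nabla^2J(U^*))$ falls by one, which can happen at most $\nu$ times.

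**c) The error of Algorithm A.** Put $e=\|\bar U-U^*\|$, and expand all functions at the base point. Call a power series depending on $\bar U$ *bounded* if each coefficient is $O(1)$. For $j\ge0$, let $\mathcal E_j$ consist of the bounded series whose coefficients are $O(e^2)$ in degrees below $j$ and $O(e)$ in degree $j$. Comparing coefficients gives four rules.

- **(R1)** $\mathcal E_j$ is preserved by sums and by multiplication by a bounded series. It is also preserved by substituting a fixed analytic map that sends base point to base point.
- **(R2)** For $j\ge1$, differentiation maps $\mathcal E_j$ into $\mathcal E_{j-1}$.
- **(R3)** Multiplication by a bounded series with constant term $O(e^2)$ maps $\mathcal E_j$ into $\mathcal E_{j+1}$.
- **(R4)** A bounded polynomial of bounded degree lies in $\mathcal E_p$ if its derivatives of orders $0,\dots,p$ vanish at the nominal point.

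For a polynomial $\hat F$ we also have the identity

$$\hat F\circ\hat a-F\circ a=(\hat F-F)\circ a+\Big[\int_0^1D\hat F\big(a+\theta(\hat a-a)\big)\,d\theta\Big](\hat a-a). \tag{9}$$

We prove by induction that the decisions are correct and that $\hat\Phi-\Phi\in\mathcal E_j$. Here $j$ starts at $p$ and falls by $\max(k-2,0)$ at each elimination. By b) and the choice of $p$, we always have $j\ge2$. Before an elimination with $k\ge3$ we have $j\ge p-(\kappa-2)(\nu-1)\ge\kappa$. Thus $j\ge k$ at every elimination.

The data are $C^{p,1}$, so their Taylor polynomials at $\bar z_t$ and at $z_t^*$ differ by elements of $\mathcal E_p$. Step 2 i) depends only on the former. By (9), (R1) and (R4), that step preserves the induction hypothesis.

Consider an elimination. The derivatives of $\hat\Phi$ of order at most $j$ at the nominal point are within $O(e)$ of those of $\Phi$ at the base point. So the correct $k$ is found. By (R2),

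$$\hat G-G\in\mathcal E_{j-k+1},\qquad\hat G_v-G_v\in\mathcal E_{j-k}.$$

Since $G$ vanishes at the base point, (R1) and (R3) give

$$\hat h-h=(\hat G-G)\cdot\hat G_v+G\cdot(\hat G_v-G_v)\in\mathcal E_{j-k+1}\subset\mathcal E_1. \tag{10}$$

By (8) and (10), $\hat h_v$ is bounded away from zero near the base point, $\alpha=O(e)$, and $\hat h(\bar\xi,\bar v+\alpha)=O(e^2)$. Therefore $\hat\pi$ has bounded coefficients and $\hat\pi(\xi^*)=v^*+O(e)$. The definition of $\hat\pi$ and (R4) give $\hat h(\xi,\hat\pi(\xi))\in\mathcal E_p$.

Apply (9) to $\hat h(\xi,\hat\pi)-h(\xi,\pi)$, in which the second term is zero. The bracket multiplying $\hat\pi-\pi$ has constant term $h_v+O(e)$, so its reciprocal is a bounded series. Hence

$$\hat\pi-\pi\in\mathcal E_{j-k+1}. \tag{11}$$

Next apply (9) to $\hat\Phi(\xi,\hat\pi)-\Phi(\xi,\pi)$. If $k=1$, the difference lies in $\mathcal E_j$. If $k\ge2$, the bracket multiplying $\hat\pi-\pi$ has constant term $O(e^2)$, by (8), (11) and $j\ge2$. Then (R3) places the difference in $\mathcal E_{j-k+2}$. Truncation adds an element of $\mathcal E_p$. This completes the induction.

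By (11), every law satisfies $\hat\pi(\xi^*)=v^*+O(e^2)$. In the forward sweep, $\xi-\xi^*=O(e^2)$ therefore implies $v-v^*=O(e^2)$. By (3), $z_t-z_t^*=O(e^2)$ implies $x_{t+1}-x_{t+1}^*=O(e^2)$. Since $x_1=x_1^*$, the new policy has error $O(e^2)$. For small $e$ the error decreases, so the argument applies to every iteration. This proves (2) in case (A).

**d) The sweeps of Algorithm B.** Run the construction at $U^*$ with $\tau=0$. This fixes the pivots and defines systems $F^0,F^1,\dots$, each with a zero that we denote by $w^*$. For $C^{\kappa,1}$ pieces, $F^i$ is $C^{\kappa-i,1}$ when $i<\kappa$. For analytic pieces, every $F^i$ is analytic.

With the pivots fixed, all entries met in a sweep are Lipschitz functions of $w$ near $w^*$. By a) and induction, the run at $\bar U$ therefore makes correct decisions.

Taken together, the row operations of a sweep for $F^i$ give

$$L(w)\,DF^i(w)=\begin{pmatrix}R(w)\\0\end{pmatrix}+E(w). \tag{12}$$

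Here $L$ is continuous and invertible, and $R$ consists of the stored rows. The pivot columns of $R$ form an invertible triangular matrix. The norm of $E$ is at most a constant times the largest discarded entry, so $E(w^*)=0$. Thus the kernel $\mathcal K_i$ of $DF^i(w^*)$ is a graph over the free variables.

The equations $K_t=\mathcal R_t(M_t)$ determine the increments of the new unknowns from those of the old ones. Hence forgetting the new unknowns maps $\mathcal K_{i+1}$ injectively into $\mathcal K_i$. Likewise, a vector of $\mathcal K_0$ is determined by its control components.

The unknown number $J^*$ is never used. To see this, work at $w^*$ and take a vector $\delta w_1$ annihilated by all rows of $M_0$ except the last. Forward substitution extends it to a solution of all the homogeneous linearized equations other than that of $y_1-J^*$. By (5), $\delta y_1=0$. So the last row of $M_0$ lies in the span of the others. During elimination its reduced form stays in the span of the other unused rows, so it is never the first eligible pivot row. Its right-hand side therefore affects no stored row.

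We now prove the property that bounds the number of sweeps.

*Claim.* Let $a\ge2$ and let $F^i$ be $C^{a,1}$. Suppose a polynomial curve $(w(s),K(s))$ through $w^*$ satisfies $F^{i+1}=O(s^a)$. Then some polynomial curve through $w^*$ with initial velocity $w'(0)$ satisfies $F^i=O(s^{a+1})$.

Perform the sweep for $F^i$ at $w(s)$ with the fixed pivots. By backward induction on $t$, it produces the matrices $K_t(s)+O(s^a)$, and its discarded entries are $O(s^a)$. Hence $E(w(s))=O(s^a)$. Since $F^i(w(s))=O(s^a)$, Taylor's theorem gives a vector $b$ with

$$F^i(w(s))=s^ab+O(s^{a+1}),\qquad DF^i(w(s))\,w'(s)=as^{a-1}b+O(s^a).$$

Multiply the second relation by $L(w(s))$. By (12), the lower block on the left is $O(s^a)$. So the lower block of $L(w^*)b$ is zero. Since $R(w^*)$ has full row rank, $b=DF^i(w^*)\eta$ for some $\eta$. The curve $w(s)-s^a\eta$ proves the Claim.

**e) The zero set of the last system.** Let $Y$ be the zero set of $F^{\kappa-1}$ near $w^*$. We show that

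$$Y\text{ is a manifold with tangent space }\mathcal K_{\kappa-1}\text{ at }w^*,\quad\text{and }E=0\text{ on }Y\text{ in the last sweep}. \tag{13}$$

In case (B), suppose that $\mathcal K_{\kappa-1}$ contains a nonzero vector. Along the corresponding line, $F^{\kappa-1}=O(s^2)$. Apply the Claim for $i=\kappa-2,\dots,0$ with $a=\kappa-i$. The required smoothness of $F^i$ is exactly what is available.

We obtain a curve on which $F^0=O(s^{\kappa+1})$ and whose control part has $U'(0)\ne0$. By the definition of $F^0$, both $\tilde J(U(s))-J^*$ and $\Psi(U(s))$ are $O(s^{\kappa+1})$. This contradicts (1) and (4). Hence $\mathcal K_{\kappa-1}=\{0\}$ and $Y=\{w^*\}$, and (13) follows.

In case (C), the dimensions of the $\mathcal K_i$ do not increase. Choose $\kappa_0\ge2$ so that they equal a constant $q$ for all $i\ge\kappa_0-1$, and fix such an $i$. A maximal set of components of $F^i$ with independent gradients at $w^*$ defines an analytic manifold $Y_i$. It has dimension $q$ and tangent space $\mathcal K_i$.

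Suppose that $F^i$ is not identically zero on $Y_i$ near $w^*$. Its restriction then has a leading homogeneous term of some degree $a\ge2$, which is nonzero at some $d\in\mathcal K_i$. The projection $\mathcal K_{i+a-1}\to\mathcal K_i$ is bijective. Lifting $d$ and applying the Claim $a-1$ times gives a curve with velocity $d$ on which $F^i=O(s^{a+1})$. This curve is within $O(s^{a+1})$ of a curve in $Y_i$. On that curve $F^i$ has order exactly $a$, a contradiction.

Thus $Y_i$ is the local zero set of $F^i$. The projection $Y_\kappa\to Y_{\kappa-1}$ has bijective derivative, so it covers a neighborhood of $w^*$. The discarded entries of the last sweep are components of $F^\kappa$, and therefore vanish on $Y=Y_{\kappa-1}$. This proves (13).

**f) The error of Algorithm B.** Let $\mathcal Y$ be the set of control parts of points of $Y$. On $\mathcal Y$ we have $\Psi=0$ and $\tilde J=J^*$. Its points near $U^*$ therefore have $J=J^*$ and are local minimizers.

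Put $e=\operatorname{dist}(\bar U,\mathcal Y)$. Let $w^\circ\in Y$ lie over a nearest point $U^\circ$. The remaining components of $w^\circ$ are the states, the costs-to-go and the sweep matrices of $U^\circ$. By a) and d), $\bar w-w^\circ=O(e)$.

By (13), $Y$ is a graph over the free variables. Let $w^+\in Y$ have the same free coordinates as $\bar w$. Then $\bar w-w^+=O(e)$ and $E(\bar w)=O(e)$. Since $F^{\kappa-1}$ is $C^{1,1}$,

$$F^{\kappa-1}(\bar w)=DF^{\kappa-1}(\bar w)(\bar w-w^+)+O(e^2).$$

By (12), the equations solved in Step 4 are thus

$$R(\bar w)\,\delta w=R(\bar w)(w^+-\bar w)+O(e^2).$$

Both $\delta w$ and $w^+-\bar w$ have zero free coordinates, so $\delta w=w^+-\bar w+O(e^2)$. Writing $e_l=\operatorname{dist}(U^{(l)},\mathcal Y)$, we have a constant $C$ with

$$e_{l+1}\le Ce_l^2,\qquad\|U^{(l+1)}-U^{(l)}\|\le Ce_l.$$

If $Ce_0\le\frac12$, the iterates stay within $(1+2C)\|U^{(0)}-U^*\|$ of $U^*$. After enlarging $c$, all decisions therefore remain correct. The iterates converge to some $U^\infty\in\mathcal Y$, and

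$$\|U^{(l+1)}-U^\infty\|\le2Ce_{l+1}\le2C^2\|U^{(l)}-U^\infty\|^2.$$

In case (B), $\mathcal Y=\{U^*\}$. This proves (2) in cases (B) and (C).

**g) Operation counts and the classical case.** In Algorithm A, a truncated polynomial has at most $D=\binom{p+n+m}{p}$ coefficients. The vector $\hat\Gamma$ has at most $D+S(n+1)$ components. Products, substitutions, the coefficients of $\hat\pi$, and the QR factorization all take a number of operations polynomial in $D$ and $S$.

In Algorithm B, suppose each block has at most $d$ unknowns and $r$ equations. After one deflation these bounds become $d+d^2$ and $r+d^2+2d(r+d)$. A block of $F^i$ and its Jacobian are rational expressions in the block's unknowns and in the derivatives of order at most $i+1$ of that stage's pieces. The sizes of these expressions do not depend on $N$.

Finally, let $S=1$ and let all $C_t$ be positive definite at $U^*$. In the notation of [16], completing squares gives

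$$\delta U^T\nabla^2J(U^*)\,\delta U=2\sum_t(\delta u_t-\beta_t\delta x_t)^TC_t(\delta u_t-\beta_t\delta x_t).$$

So the Hessian is positive definite and (1) holds with $\kappa=2$. With $p=2$, the polynomial $\hat Q$ is the quadratic model of DDP and $\hat\Gamma$ is empty. Each elimination has $k=2$ and minimizes $\hat Q$ exactly over $v$. The $m$ eliminations therefore give the DDP feedback law and cost-to-go model. ∎

The tolerance in the Theorem must lie below an unknown number $\tau_0$. For analytic pieces and a strict minimizer, it can be chosen automatically.

At each stage choose a piece $\sigma_t$ that equals $\varphi_t$ at $\bar z_t$. Let $J_\sigma(U)$ be the cost for these pieces. Let $b_j(U)$ run over the scalar components of all differences $\varphi_t^i-\varphi_t^{\sigma_t}$, evaluated along the trajectory for these pieces. Define $\rho=\rho_\sigma(\bar U)\ge0$ by

$$\rho^2=\min_\lambda\Big\{\Big\|\nabla J_\sigma(\bar U)+\sum_j\lambda_j\nabla b_j(\bar U)\Big\|^2+\sum_j\lambda_j^2\,b_j(\bar U)^2\Big\}. \tag{14}$$

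The gradient in (14) is generated by an adjoint recursion that is affine in $\lambda$. So (14) is a convex linear-quadratic control problem, solvable in $O(N)$ operations.

**Corollary:** Let assumption 2) hold with analytic pieces, and let $U^*$ be a strict local minimizer. Then (1) holds for some $\kappa$. In each iteration take $\tau=1/\log(1/\rho)$, and stop if $\rho=0$. From every sufficiently close start, (2) then holds with $U^\infty=U^*$ in cases (A) and (B). It also holds if Algorithm B stops deflating at the first sweep without free variables, in which case no parameter has to be supplied.

**Proof:** We use three standard facts; see [2, 7].

- A relatively compact semianalytic set has finitely many connected components, each semianalytic.
- A continuous nonnegative subanalytic function on a closed ball that vanishes only at $U^*$ is at least $\mu\|U-U^*\|^\kappa$ for some $\mu,\kappa>0$.
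- A point in the closure of a semianalytic set is the endpoint of an analytic arc that otherwise lies in the set.

Near $U^*$, the function $J$ is a continuous selection of the analytic functions $J_\sigma$ with all $\sigma_t$ active. Prescribe the signs of all differences $J_\sigma-J_{\sigma'}$. On each connected component of the resulting set, $J$ equals a single $J_\sigma$. Hence $J$ is subanalytic, and (1) follows.

By (5), $\nabla J_\sigma(U^*)$ is a combination of the gradients of those $b_j$ that vanish at $U^*$. Using the corresponding multipliers in (14) gives $\rho=O(\|\bar U-U^*\|)$.

We claim that also $\rho\ge\|\bar U-U^*\|^{\kappa+1}$ near $U^*$. If not, then for some $\sigma$ the point $U^*$ lies in the closure of

$$\{U:\ J_\sigma(U)-J^*\ge\mu\|U-U^*\|^\kappa,\ \ \rho_\sigma(U)<\|U-U^*\|^{\kappa+1}\}.$$

This set is semianalytic, because $\rho_\sigma$ is a semialgebraic function of finitely many analytic functions. Take an analytic arc $U(s)$ in it with $U(0)=U^*$, and let $\|U(s)-U^*\|$ have order $s^a$. Every analytic function $b(s)$ satisfies $|b'(s)|=O(|b(s)|/s)$ as $s\downarrow0$. Using a minimizing $\lambda$ for each $s$, we obtain

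$$\Big|\frac{d}{ds}J_\sigma(U(s))\Big|=O\big(\rho_\sigma(U(s))/s\big)=O(s^{a(\kappa+1)-1}).$$

Integration contradicts the first inequality defining the set. This proves the claim.

The two bounds on $\rho$ give $c\|\bar U-U^*\|\le\tau\le\tau_0$ near $U^*$, so the Theorem applies. By e), a sweep without free variables occurs no later than the $\kappa$th. Part f) applies to that sweep with $Y=\{w^*\}$. ∎

For data that are only $C^\infty$, the growth condition cannot be dropped.

**Proposition:** Let $N=m=1$, and consider any countable family of deterministic rules. Suppose each rule computes $u^+$ from $\bar u$ by inspecting $g$ and its derivatives at a bounded number of points. Then there is a $C^\infty$ function $g$ with a unique minimizer $u^*$ such that no rule satisfies $|u^+-u^*|=o(|\bar u-u^*|)$ as $\bar u\to u^*$.

**Proof:** We use a bisection adversary. Begin with a smooth $g\ge0$ whose zero set is $I=[0,1]$. To *shrink at* a point $v$, let $I'$ be the outer third of $I$ farther from $v$, so that $\operatorname{dist}(v,I')\ge|I|/6$. Add to $g$ a smooth nonnegative function that is positive on $I\setminus I'$ and zero on $I'$. Require it to vanish near all previously inspected points, which lie outside $I$. At the $i$th shrinking, scale it to have $C^i$ norm at most $2^{-i}$. Then replace $I$ by $I'$.

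Run the rules in turn, each infinitely often, starting from a point $\bar u$ of the current interval. Shrink at each requested point before answering, and shrink at the output. The limit $g$ is smooth, agrees with all the answers, and vanishes only at the common point $u^*$ of the intervals. Every run of a rule with at most $r$ requests satisfies $|u^+-u^*|\ge3^{-r}|I|/6\ge3^{-r}|\bar u-u^*|/6$, where $I$ is the interval at the start of that run. ∎

## Appendix: The Deflated Differential Dynamic Programming Algorithms

We describe one iteration from a policy $\bar U$. Both algorithms begin with the same step.

**Step 1:** (Compute the trajectory and identify the pieces)

i) Compute the trajectory $\bar z_t$ and the costs-to-go $\bar y_t=\sum_{r\ge t}g_r(\bar z_r)$.

ii) Retain the pieces with $|\varphi_t^i(\bar z_t)-\varphi_t(\bar z_t)|\le\tau$. Let $\tilde\varphi_t=(\tilde g_t,\tilde f_t)$ be the first of them, and let $\psi_t$ list its differences from the others.

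### Algorithm A

Below, $T$ denotes Taylor truncation to degree $p$ at the nominal values of the variables.

**Step 2:** (Backward sweep) Set $\hat V_{N+1}=0$, and let $\hat W_{N+1}$ be the empty vector. Perform i) to iii) for $t=N,\dots,1$.

i) Form $\hat\Phi=(\hat Q,\hat\Gamma)$, where

$$\hat Q=T[\tilde g_t+\hat V_{t+1}\circ\tilde f_t],\qquad\hat\Gamma=T[(\psi_t,\ \hat W_{t+1}\circ\tilde f_t)].$$

ii) Eliminate the components $v$ of $u_t$ from last to first. Let $\xi$ consist of $x_t$ and the components before $v$. All tests are made at $(\bar\xi,\bar v)$.

- If $|\hat\Gamma_v|>\tau$, set $k=1$ and $\hat G=\hat\Gamma$.
- Otherwise let $k\ge2$ be least with $|\partial_v^k\hat\Phi|>\tau$, and set $\hat G=\partial_v^{k-1}\hat\Phi$.

Put

$$\hat h=\hat G\cdot\hat G_v,\qquad\alpha=-\hat h(\bar\xi,\bar v)/\hat h_v(\bar\xi,\bar v).$$

By implicit differentiation, find the polynomial $\hat\pi$ of degree at most $p$ with

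$$\hat\pi(\bar\xi)=\bar v+\alpha,\qquad T[\hat h(\xi,\hat\pi(\xi))]\equiv\hat h(\bar\xi,\bar v+\alpha).$$

Store $\hat\pi$, and replace $\hat\Phi$ by $T[\hat\Phi(\xi,\hat\pi(\xi))]$.

iii) Set $(\hat V_t,\hat W_t)=\hat\Phi$. Use a QR factorization of the coefficient matrix of $\hat W_t$ to transform its components orthogonally, so that at most $\binom{p+n}{p}$ are nonzero. Delete the others.

**Step 3:** (Forward sweep) Start at $\bar x_1$. For $t=1,\dots,N$, compute the components of $u_t$ from first to last by $v=\hat\pi(\xi)$, and set $x_{t+1}=f_t(x_t,u_t)$.

### Algorithm B

**Step 2:** (Form the initial system) Let $w_t=(x_t,u_t,y_t)$, with $w_0$ and $w_{N+1}$ empty. Take $\bar w$ from Step 1. The system $F^0$ has the blocks

$$F_0^0=(x_1-\bar x_1,\ y_1-J^*),\qquad F_t^0=\big(x_{t+1}-\tilde f_t(z_t),\ y_t-\tilde g_t(z_t)-y_{t+1},\ \psi_t(z_t)\big).$$

For $t=N$, omit the first entry and put $y_{N+1}=0$. The value of $J^*$ is not needed; see part d) of the proof.

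**Step 3:** (Backward sweeps) Perform i) and ii) for $i=0,\dots,\kappa-1$.

i) Let $K_{N+1}$ be empty. For $t=N,\dots,0$, form at $\bar w$ the matrix

$$M_t=\begin{pmatrix}\partial F_t^i/\partial w_{t+1}&\partial F_t^i/\partial w_t\\K_{t+1}&0\end{pmatrix}.$$

In $M_0$, place the row of $y_1-J^*$ last.

Process the columns from left to right. Among the rows not yet used as pivot rows, choose the first whose entry exceeds $\tau$ in magnitude. Use it to clear this column in the other unused rows. If there is no such row, *discard* the entries of the unused rows in this column by setting them to zero.

Store the rows whose pivots lie in the columns of $w_{t+1}$. The components of $w_{t+1}$ without such a pivot are *free*. The rows whose pivots lie in the columns of $w_t$, restricted to those columns, form $K_t$.

ii) If $i<\kappa-1$, deflate as follows. With the pivots just found held fixed, $K_t$ and the list of discarded entries are rational functions $\mathcal R_t(M_t)$ and $\mathcal D_t(M_t)$. Adjoin all entries of $K_t$ to the block $w_t$ as new unknowns, with the computed entries as nominal values. Regard $M_t$ as a function of the unknowns, and set

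$$F_t^{i+1}=\big(F_t^i,\ K_t-\mathcal R_t(M_t),\ \mathcal D_t(M_t)\big).$$

**Step 4:** (Forward sweep) Apply the row operations of the last sweep also to the right-hand side $-F^{\kappa-1}(\bar w)$. Set the increments of the free variables to zero, and solve the stored rows successively for $\delta w_1,\dots,\delta w_N$. The new policy is the control part of $\bar w+\delta w$.
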